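# Learning Stepsizes Without the Smoothness Constant: The Exact Cost of Never Stepping Back

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhuang, Cutkosky and Orabona (2019) learn the stepsizes of SGD from surrogate losses that contain the smoothness constant $M$, and they ask whether $M$ can be learned too. We determine what this costs for methods that, like theirs, never undo a step. Suppose $M$ is known up to a factor $\kappa$. Already with exact gradients, the smallest possible slowdown relative to tuned gradient descent is $\Theta(\kappa)$ for deterministic methods, $\Theta(\kappa^{2/5})$ for randomized methods, and $\Theta(\kappa^{1/3})$ if function values are also available. The lower bounds allow per-coordinate stepsizes and momentum. Backtracking, in contrast, pays only $O(\log\kappa)$ extra queries. A known bound on the gradients removes the polynomial cost: we give a surrogate loss without $M$ that attains the tuned stochastic rate up to two additive regret terms, and we show that both terms are necessary.

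## 1 Introduction

Stochastic Gradient Descent (SGD) looks for a stationary point of a smooth function $f$ through the update
$$x_{t+1}=x_t-\eta_t g_t, \tag{1}$$
where $g_t$ estimates $\nabla f(x_t)$. The right stepsize depends on the noise level $\sigma$, the initial gap $\Delta$ and the smoothness constant $M$.

The algorithm SGDOL of Zhuang et al. (2019) does without the first two. It passes convex surrogate losses to an online learner. For stochastic gradients bounded by $L$, it guarantees for every $T\ge2$ that
$$\sum_{t=1}^T\mathbb E\|\nabla f(x_t)\|^2=O\Big(M\Delta+L^2\ln T+\sigma\sqrt{T(M\Delta+L^2\ln T)}\Big). \tag{2}$$

There are three natural ways to improve (2): drop the knowledge of $M$, drop the bounded gradients, or drop the regret terms. The first is posed as an open direction in that paper. We show that it is possible, and that it excludes the other two.

We begin without bounded gradients and without noise. Suppose $M$ is known up to a factor $\kappa$, and we want an $\epsilon$-stationary point within $A+CM\Delta/\epsilon^2$ expected steps, where $A\ge C\ge1$. For methods that never step back, we find all attainable pairs $(A,C)$ up to absolute constants.

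| Method | Attainable exactly when | Best $C$ if $A=C$ |
|---|---|---|
| deterministic, gradients only | $C\gtrsim\kappa$ | $\Theta(\kappa)$ |
| randomized, gradients only | $AC^{3/2}\gtrsim\kappa$ | $\Theta(\kappa^{2/5})$ |
| gradients and function values | $AC^{2}\gtrsim\kappa$ | $\Theta(\kappa^{1/3})$ |

The obstacle is that a long step can carry the iterate over a wall, to a region far higher than the starting point. A method that cannot return must descend from there.

Bounded gradients limit the height of such walls. Under that assumption we recover (2) without $M$, and we show that the regret terms can then no longer be removed.

Section 2 reviews earlier work and Section 3 fixes the model. Section 4 proves the table. Section 5 introduces the new surrogate losses, and Section 6 proves the corresponding lower bounds. Section 7 lists what remains open.

## 2 Related Work

The tuned rate of SGD is due to Ghadimi and Lan (2013), and its optimality to Carmon et al. (2020) and Arjevani et al. (2023). AdaGrad stepsizes converge without knowledge of $M$, at a polynomial loss in the problem parameters (Ward et al., 2019). Yang et al. (2023) prove lower bounds for particular untuned methods. Rules that avoid line search have been developed for convex problems (Malitsky and Mishchenko, 2020) and non-convex ones (Lan et al., 2024). We are not aware of an earlier non-convex lower bound covering all such rules.

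Methods that may go back are well understood. Backtracking (Armijo, 1966) handles exact oracles. In the stochastic case, searching over restarted runs loses only polylogarithmic factors (Attia and Koren, 2024; Khaled and Jin, 2024; Zhao et al., 2026). The impossibility results of Attia and Koren, Khaled and Jin, and Carmon and Hinder (2024) rely on noise. The preprint arXiv:2612.49304 bounds the cost of an unknown smoothness order for deterministic scalar steps on convex functions. Chewi et al. (2023) separate oracle types like those in our table, in one dimension and with $M$ known.

Our stochastic algorithm combines known ingredients:

- inner products of consecutive gradients as feedback (Baydin et al., 2018; Jiang et al., 2025);
- coin betting (Orabona and Pál, 2016), applied to learning rates by Cutkosky et al. (2023);
- the exponential scaling identity of Zhang and Cutkosky (2024).

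In the lower bounds, switching on a hard chain by a separate coordinate also appears in Fazla et al. (2026). Placing the noise in fresh directions follows Drori and Shamir (2020).

## 3 Definitions and Assumptions

Norms are Euclidean unless marked. We write $f^\star=\inf f>-\infty$, $\Delta=f(x_1)-f^\star$ and $\nabla_t=\nabla f(x_t)$. In round $t$ the oracle returns two vectors $g_t,g_t'$ at $x_t$. We use the assumptions of Zhuang et al. (2019).

**H1:** Given the past, $g_t$ and $g_t'$ are independent with mean $\nabla_t$.

**H2:** Given the past, each has variance $\sigma_t^2$. We let $\sigma$ be a uniform bound on $\sigma_t$.

**H3:** $\|g_t\|,\|g_t'\|\le L$. Under H3 we take $\sigma\le L$.

**H4:** $f$ is $M$-smooth, meaning that $\nabla f$ is $M$-Lipschitz.

A *stepsize rule* runs (1) with $\eta_t\ge0$ an arbitrary function of private randomness and of everything observed, including $g_t$ and $g_t'$. More generally, a *forward method* runs
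$$x_{t+1}=x_t-\sum_{s\le t}D_{t,s}\,g_s,$$
with nonnegative diagonal matrices $D_{t,s}$ chosen in the same way. Examples are both versions of SGDOL, AdaGrad, Adam, heavy ball, and normalized or clipped gradient descent. Backtracking and restarts are excluded.

A guarantee must hold in every dimension and for every $M\in[\bar M/\kappa,\bar M]$. The method may know $\bar M,\kappa,\epsilon,\sigma,L$, but not $M$ or $\Delta$. Let $\tau$ be the number of steps taken until the first iterate with $\|\nabla f\|<\epsilon$.

Rescaling the argument and the values of $f$ preserves these classes, as well as $\kappa$, $M\Delta/\epsilon^2$, $\sigma/\epsilon$ and $L/\epsilon$. So we may fix $\bar M$ and one of $\epsilon,\sigma$.

All hard instances start at the origin, and $p$ denotes their first coordinate. The *ramp* $r_R$ depends only on $p$ and vanishes at $0$. Its derivative is $-\epsilon$ up to $p=\epsilon R$, rises linearly to $0$ at $p=2\epsilon R$, and then stays $0$. It is convex and $1/R$-smooth, with gap $\frac32\epsilon^2R$.

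## 4 The Polynomial Price with Exact Gradients

In this section $g_t=\nabla_t$, and H3 is not assumed. For $A\ge C\ge1$, consider the guarantee
$$\mathbb E[\tau]\le A+C\,M\Delta/\epsilon^2. \tag{3}$$

**Theorem 1.** *Define $\Pi$ as follows:*

1. *$\Pi=C$ for deterministic methods that observe gradients;*
2. *$\Pi=AC^{3/2}$ for randomized methods that observe gradients;*
3. *$\Pi=AC^2$ for methods, deterministic or randomized, that also observe $f(x_t)$.*

*If a forward method satisfies (3), then $\Pi\ge c\kappa$ for an absolute constant $c>0$. Conversely, if $\Pi\ge\kappa$, then a stepsize rule of the same type satisfies (3) with the right side multiplied by $700$.*

Two consequences are worth noting first.

A leading constant $C=O(1)$ forces $A=\Omega(\kappa)$, even with function values. Backtracking needs $O(M\Delta/\epsilon^2+\log\kappa)$ queries, so the ability to reject a step reduces the overhead exponentially.

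Also, a bound $\sum_t\mathbb E\|\nabla_t\|^2\le CM\Delta$ implies (3) with $A=C$. Hence any version of (2) that needs neither $M$ nor H3 loses a factor $\Omega(\kappa^{2/5})$.

The lower bounds use the following known function.

**Lemma 2** (Carmon et al., 2020; Arjevani et al., 2023, Lemma 2). *For each $N\ge1$ there is an infinitely differentiable, $152$-smooth $G:\mathbb R^N\to[0,24N]$ with $\|\nabla G\|_\infty\le23$ and the following properties. If $w_j=0$ for all $j>i$, then $\partial_jG(w)=0$ for all $j>i+1$. If $w_N=0$, then $\|\nabla G(w)\|>1$.*

Their function is a sum of $N$ terms, each at most $12$ in absolute value, and we have added $12N$ to it.

Let $\chi(v)=3v^2-2v^3$ on $[0,1]$, extended by $0$ to the left and by $1$ to the right. Then $0\le\chi'\le\frac32$, $\chi'$ is $6$-Lipschitz, and $\chi(v)\ge v^2$ on $[0,1]$.

**Proof of Theorem 1, lower bounds.** Set $\epsilon=\bar M=1$.

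*Case 1.* Suppose $\kappa\ge18C$. Let $0=p_1\le p_2\le\cdots$ be the run on the function $-p$ in one dimension. It agrees with the run on $r_R$ until it passes $R$. For $n\ge3A$, take $R=\kappa n/(3C)\ge\kappa$. Then (3) with $M=1/\kappa$ gives $\tau\le A+n/2\le n$ on $r_R$. Hence $p_{n+1}>R\ge6n$.

Cut each interval $[p_t,p_{t+1}]$ longer than $24$ into pieces with lengths in $[12,24]$, and leave the others whole. For each piece $[u,u+\omega]$ with $\omega>0$, add $\frac{\omega^2}6\chi(\frac{p-u}\omega)$ to $-p$. The resulting $f$ is $1$-smooth, has $|f'|\le5$, and has $f'(p_t)=-1$ for all $t$.

Since $\omega^2/6\ge2\omega-6$ always, and $\omega^2/6\ge2\omega$ for $\omega\ge12$, we get
$$f(p_{n+1})\ge p_{n+1}-6n\ge0\qquad(n\ge3A).$$
Since $-s+s^2/6\ge-\frac32$, we also have $f\ge f(p_t)-\frac32$ on $[p_t,p_{t+1}]$. So $f$ is bounded below while $\tau=\infty$, which contradicts (3).

*Case 3.* We may assume $\kappa\ge2\cdot10^5C$, because $\Pi\ge C$. Put
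$$R=\frac{\kappa A}C,\qquad \omega_0=\frac R{200A}=\frac\kappa{200C},\qquad N=\Big\lfloor\Big(\frac{\omega_0}{1000}\Big)^2\Big\rfloor\ge1.$$
Run the method on $r_R$ in dimension $1+N$. With $M=1/\kappa$, (3) gives $\mathbb E\tau\le\frac52A$. So with probability at least $\frac12$, one of the first $\lfloor5A\rfloor$ steps lands beyond $R$.

Draw $u_0$ uniformly from $[R/4,R/2]$ and define
$$f(p,w)=r_R(p)+1000\,\chi\Big(\frac{p-u_0}{\omega_0}\Big)\,G\Big(\frac w{1000}\Big). \tag{4}$$
The $pp$, $pw$ and $ww$ blocks of the Hessian of the second term have norms at most $0.144$, $0.035$ and $0.152$. That term is therefore $\frac13$-smooth, and it is nonnegative. Hence $f$ is $1$-smooth with $\Delta\le\frac32R$.

A fixed point lies in $(u_0,u_0+\omega_0)$ with probability at most $1/(50A)$. Thus, with probability at least $\frac12-\frac1{10}$, the run on the ramp jumps over this interval. The run on $f$ is then identical up to that jump, and it lands with $w=0$.

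All gradients seen so far, and all gradients beyond the interval, have $\partial_pf\le0$. So a forward method never decreases $p$. By Lemma 2, each further step makes at most one more coordinate of $w$ nonzero, and therefore $\tau\ge N$.

Fixing a best value of $u_0$ and applying (3) with $M=1$ gives
$$\tfrac25N\le A+\tfrac32CR\le\tfrac52\kappa A.$$
Since $N=\Omega(\kappa^2/C^2)$, we obtain $AC^2=\Omega(\kappa)$.

*Case 2.* Without function values, we can also hide walls that make the gap smaller. Let $B=2\cdot10^6A^2$, $R_j=4^{-j}R$ and $\omega_j=R_j/(200A)$. Draw $u_j$ uniformly from $[R_j/4,R_j/2]$. For every $j\ge0$ with $R_j\ge B$, add to (4) the wall
$$\frac{\omega_j^2}{12}\,\chi\Big(\frac{p-u_j}{\omega_j}\Big),$$
whose height is at least $4R_j$. The walls rise inside the disjoint intervals $[R_j/4,R_j)$, so the smoothness is at most $\frac1R+\frac13+\frac12\le1$.

Wall $j$ makes $f\ge0$ for $p\in[R_j,4R_j]$, and wall $0$ does so for all $p\ge R$. The smallest $R_j$ used is below $4B$, and if there is no wall then $R<B$. In both cases $\Delta\le4B$.

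A fixed point still lies in some $(u_j,u_j+\omega_j)$ with probability at most $1/(50A)$. Outside these intervals the walls do not change the gradient. The argument of Case 3 therefore gives $\frac25N\le A+4BC$, that is, $A^2C^3=\Omega(\kappa^2)$. ∎

The matching rules use a warm-up.

> **Algorithm 1: Warm Up, Then Halve** (in units $\epsilon=\bar M=1$)
>
> 1. In round $t$, set $d_t=\nabla_t/\|\nabla_t\|$ and $x_{t+1}=x_t-s_t\rho_td_t$. Then test the step. The step is kept whatever the outcome.
> 2. Up to and including the first failed test, use a fixed schedule $\rho_t=\bar\rho_t$.
> 3. From that test on, halve $\rho_t$ after each failure and keep it after each success.

**Proof of Theorem 1, upper bounds.** Gradient descent with stepsize $1/\bar M$ has $\tau\le2\kappa M\Delta/\epsilon^2$. This settles Case 1, and lets us assume $C\le\kappa$ in the other cases.

Set $\epsilon=\bar M=1$. We may assume $\|\nabla_1\|\ge1$, so that $\Delta\ge M\Delta\ge\frac12$. Stop the run after step $\tau$, and let $k$ be the number of warm-up steps. The failed steps have $\rho_t=\bar\rho_k,\bar\rho_k/2,\dots$, so their values $\rho_t^2$ sum to at most $\frac43\bar\rho_k^2$.

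*Case 3.* Take $s_t=1$ and the test $f(x_{t+1})\le f(x_t)-\rho_t/2$. Use the schedule
$$\bar\rho_t=\sqrt{CZ_t},\qquad Z_t=1+\sum_{s<t}\bar\rho_s.$$
The first $k-1$ tests succeed, so $Z_k\le1+2\Delta\le4\Delta$ and $\bar\rho_k^2\le4C\Delta$.

While $Z_t<C$, it at least doubles in each step. Afterwards $\sqrt{Z_t}$ grows by at least $\sqrt C/3$ per step. Using $\Delta\le\kappa M\Delta\le AC^2M\Delta$, we get
$$k\le2+\log_2C+6\sqrt{\Delta/C}\le5A+3CM\Delta.$$

Every step decreases $f$ by at least $\rho_t-M\rho_t^2/2$. A failure thus requires $\rho_t>1/M$, so $\rho_t\ge1/(2M)$ after the warm-up. Summing the decreases gives $\sum_t\rho_t\le2\Delta+\frac43M\bar\rho_k^2$. Hence $\tau-k\le15CM\Delta$.

*Case 2.* Take $s_t$ uniform on $[0,1]$ and the test $\langle\nabla_{t+1},d_t\rangle\ge\frac12$. With $m=\lceil A\rceil$, use $\bar\rho_t=t/4$ for $t\le m$ and $\bar\rho_t=\kappa/C$ for $t>m$.

Since $\langle\nabla_{t+1},d_t\rangle\ge1-Ms_t\rho_t$, a failure requires $\rho_t>1/(2M)$. So $\rho_t\ge1/(4M)$ after the warm-up. Conditionally on the past, integration by parts in $s_t$ gives
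$$\mathbb E[f(x_t)-f(x_{t+1})]=\rho_t\,\mathbb E\big[(1-s_t)\langle\nabla_{t+1},d_t\rangle\big]\ge\frac{\rho_t}4-\frac{M\rho_t^2}4\,\mathbb P(\text{failure}).$$
Summing, for every $n$,
$$\mathbb E\sum_{t\le\min(\tau,n)}\rho_t\le4\Delta+\tfrac43M\,\mathbb E\big[\bar\rho_{\min(k,n)}^2\big]. \tag{5}$$

First take $n=m$ and write $k'=\min(k,m)$. Then (5) gives $\frac18\mathbb E[k'^2]\le4\Delta+\frac1{12}\mathbb E[k'^2]$. Hence $\mathbb E[k'^2]\le96\Delta$ and $\mathbb P(k>m)\le96\Delta/A^2$. It follows that, for every $n$,
$$\mathbb E\big[\bar\rho^2_{\min(k,n)}\big]\le6\Delta+\frac{96\Delta\kappa^2}{A^2C^2}\le102\,C\Delta.$$
So (5) yields $\mathbb E\sum_{t\le\tau}\rho_t\le4\Delta+136CM\Delta$. Each step after the first $m$ has either $\rho_t=\kappa/C$ or $\rho_t\ge1/(4M)$. Using $1/\kappa\le M\le1$ and $C\le\kappa$,
$$\mathbb E\tau\le m+\Big(\frac C\kappa+4M\Big)(4\Delta+136CM\Delta)\le2A+700\,CM\Delta.\qquad∎$$

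## 5 Surrogate Losses Without the Smoothness Constant

We now return to stochastic gradients and assume H3 with $L$ known. The instance in Case 1 of Theorem 1 has gradients bounded by $5\epsilon$, so H3 does not rescue deterministic rules. We therefore randomize.

Given a nominal stepsize $\gamma_t$, we use $\eta_t=s_t\gamma_t$. Here $s_t=0$ with probability $\frac13$, and otherwise $s_t$ is a standard exponential variable. The surrogate loss is linear:
$$\ell_t(\gamma)=-\gamma c_t,\qquad c_t=\begin{cases}\ \ \,\langle g_t,g'_{t+1}\rangle&\text{if }s_t>0,\\-\langle g_t,g'_{t+1}\rangle&\text{if }s_t=0.\end{cases}$$
The learner bets a fraction of a wealth $W_t$ on $c_t$.

> **Algorithm 2: SGD with Betting on the Stepsize**
>
> **Input:** $x_1$, $L$, $\delta>0$, $\lambda\ge1$. Set $W_1=\delta/2$ and $V_0=0$. For $t=1,2,\dots$:
>
> 1. Set $\beta_t=(4L^4+V_{t-1}/\lambda)^{-1/2}$ and $\gamma_t=\beta_tW_t$.
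> 2. Draw $s_t$ and set $x_{t+1}=x_t-s_t\gamma_tg_t$.
> 3. Receive $g'_{t+1}$, compute $c_t$, and set $V_t=V_{t-1}+c_t^2$.
> 4. Set $W_{t+1}=W_t(1+\beta_tc_t)+\frac\delta{(t+1)(t+2)}$.

Like SGDOL, this uses two gradients per round. Since $|\beta_tc_t|\le\frac12$, we have $W_t\ge\frac\delta{t(t+1)}$. Also, each $\gamma_t$ is bounded by a constant depending on $t$, so all expectations below exist.

Let $\mathbb E_t$ condition on the earlier rounds and on $g_t'$. This fixes $\gamma_t$ and leaves $g_t$ unbiased.

**Lemma 3.** *Under H1–H4,*
$$\mathbb E_t[f(x_{t+1})-f(x_t)]=\mathbb E_t[\ell_t(\gamma_t)]-\tfrac13\gamma_t\|\nabla_t\|^2,$$
$$\mathbb E_t[c_t]\ge\tfrac13\|\nabla_t\|^2-\tfrac23M\gamma_t\,\mathbb E_t\|g_t\|^2.$$

**Proof.** Let $I=\mathbb E_t\int_0^\infty e^{-s}\langle\nabla f(x_t-s\gamma_tg_t),g_t\rangle\,ds$. Integration by parts gives $\mathbb E_t[f(x_{t+1})-f(x_t)]=-\frac23\gamma_tI$. By H1, $\mathbb E_t[c_t]=\frac23I-\frac13\|\nabla_t\|^2$. By H4, $I\ge\|\nabla_t\|^2-M\gamma_t\mathbb E_t\|g_t\|^2$. Both claims follow. ∎

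**Theorem 4.** *Assume H1–H4. For $T\ge1$, let*
$$\Sigma=\sum_{t\le T}\mathbb E[\sigma_t^2],\qquad \Lambda=\ln\Big(1+\frac{L^2T^3}{M\delta}\Big),\qquad\Gamma=\Big(\frac\Lambda{\sqrt\lambda}+4\sqrt\lambda\Big)^2.$$
*Then Algorithm 2 satisfies*
$$\sum_{t\le T}\mathbb E\|\nabla_t\|^2\le48M(\Delta+\delta)+20\sqrt{M(\Delta+\delta)\Sigma}+77\,\Gamma L^2+12\,\sigma\sqrt{\Gamma\Sigma}.$$

To read this bound, let $\kappa\ge3$ and choose $\lambda=\ln\kappa$ and $\delta=L^2/(\kappa\bar M)$. For $T\le\kappa$ we have $\Gamma=O(\ln\kappa)$, and the terms containing $\delta$ contribute $O(L^2)$. Hence
$$\sum_{t\le T}\mathbb E\|\nabla_t\|^2\le CM\Delta+a_1L^2+\sigma\sqrt{T\,(CM\Delta+a_2\sigma^2)}\qquad\text{for all }T\le\kappa, \tag{6}$$
with $C=O(1)$ and $a_1,a_2=O(\ln\kappa)$. This is (2) with $\ln\kappa$ in place of $\ln T$, and with $\sigma^2$ in place of $L^2$ under the root. Longer runs are covered by enlarging $\kappa$.

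The proof needs a weighted regret bound, which says that the learner misses little in the rounds where its stepsize is small.

**Lemma 5.** *Let $0<u\le\frac1{4M}$ and $q_t=\frac u{u+\gamma_t}$. Then $\sum_{t\le T}q_tc_t\le2L^2\Lambda+\sqrt{\Gamma V_T}$.*

**Proof.** Let $\Phi(r,W)=r\ln(1+ur/W)$, $r_t=1/\beta_t$ and $r_0=0$. Put $y=\beta_tc_t$, so $|y|\le\frac12$. Since $\Phi$ decreases in $W$,
$$\Phi(r_t,W_{t+1})-\Phi(r_t,W_t)\le r_t\ln\Big(1-\frac{q_ty}{1+y}\Big)\le-q_tc_t+2\beta_tc_t^2.$$
Summing and using $\Phi\ge0$,
$$\sum_tq_tc_t\le\sum_t\big[\Phi(r_t,W_t)-\Phi(r_{t-1},W_t)\big]+2\sum_t\beta_tc_t^2.$$

The sequence $r_t$ is nondecreasing, $\partial_r\Phi$ decreases in $W$, and $W_t\ge\delta/(2T^2)$. So the first sum on the right is at most $\Phi(r_T,\delta/(2T^2))$. Since $r_T\le2L^2\sqrt T$, this is at most $r_T\Lambda\le(2L^2+\sqrt{V_T/\lambda})\Lambda$.

Finally, $\beta_t\le\sqrt{\lambda/V_t}$ gives $\sum_t\beta_tc_t^2\le2\sqrt{\lambda V_T}$. ∎

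**Proof of Theorem 4.** Write $Y=\sum_{t\le T}\mathbb E\|\nabla_t\|^2$ and $\Delta'=\Delta+\delta$. From $W_{T+1}\ge0$ we get $\sum_t\ell_t(\gamma_t)\le\delta$. The first part of Lemma 3 then gives
$$\tfrac13\sum_t\mathbb E\big[\gamma_t\|\nabla_t\|^2\big]\le\Delta'.$$

Multiply the second part of Lemma 3 by $q_t$ and sum. Using $q_t\gamma_t\le u$ and $1-q_t\le\gamma_t/u$, we obtain
$$\frac Y3\le\frac{\Delta'}u+\frac23Mu\,(Y+\Sigma)+\mathbb E\sum_tq_tc_t.$$
Choose $1/u=4M+\sqrt{M\Sigma/\Delta'}$. By Lemma 5 and Jensen's inequality,
$$\frac Y6\le4M\Delta'+\frac53\sqrt{M\Delta'\Sigma}+2L^2\Lambda+\sqrt{\Gamma\,\mathbb E V_T}.$$
Moreover,
$$\mathbb EV_T\le\sum_t\mathbb E\big[\|g_t\|^2(\|\nabla_{t+1}\|^2+\sigma^2)\big]\le2L^2Y+L^4+\sigma^2\Sigma.$$
The claim follows from $\sqrt{2\Gamma L^2Y}\le Y/12+6\Gamma L^2$, together with $\Lambda\le\Gamma/16$ and $\sqrt\Gamma\le\Gamma/4$. ∎

## 6 The Regret Terms Are Necessary

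We now bound the coefficients $a_1,a_2\ge0$ in (6) from below.

**Theorem 6.** *Let $\kappa$ exceed an absolute constant and put $Q=\kappa^{1/140}$. Suppose (6) holds on all instances satisfying H1–H4, with $1\le C\le Q$ and $a_1\le Q$. Then, for an absolute constant $c>0$:*

1. *If $\sigma=0$ and the method is forward, then $a_1\ge c\ln^2\kappa/(C+\ln\kappa)$.*
2. *If $200\le L/\sigma\le Q$ and the method is a stepsize rule, then $a_2\ge c\min\{\ln\kappa,\ L^2/\sigma^2\}$.*

*Both claims remain true if the left side of (6) is replaced by $T\,\mathbb E\min_{t\le T}\|\nabla_t\|^2$.*

For $C=O(1)$, the first claim matches Algorithm 2. The second matches it once $L\gtrsim\sigma\sqrt{\ln\kappa}$. The second cost has the same order in $T$ as the tuned rate, and it persists even if $C$ and $a_1$ are small powers of $\kappa$.

In the hard instances, H3 holds at every point, the noise is bounded by $\sigma$, and the law of the oracle depends only on the query point. Lemma 2 is of no use here, because its Lipschitz constant grows with $N$. We instead prescribe $f$ only where the method is likely to go.

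A *$K$-sketch* is a set $S\ni0$ with an affine function $P_x$ for each $x\in S$. Its *height* is $F(x)=P_x(x)$. We require $F(0)=0$ and, for all $x,x'\in S$:

- **(S1)** $\|\nabla P_x\|\le K$;
- **(S2)** $P_x=P_{x'}$ whenever $\|x-x'\|<1$;
- **(S3)** $|F(x)-F(x')|\le K\|x-x'\|$.

**Lemma 7.** *Given a $K$-sketch with $F\ge-D$, there is a $3K$-Lipschitz, $80K$-smooth $f$ with $\nabla f(x)=\nabla P_x$ on $S$ and $f(0)-f^\star\le D+K/4$.*

**Proof.** Set $\phi=P_x$ on the ball of radius $\frac14$ around each $x\in S$. If $y,y'$ lie in balls with different affine functions, then $\|y-y'\|\ge\frac12$ by (S2). By (S1) and (S3),
$$|\phi(y)-\phi(y')|\le K\|y-y'\|+K\le3K\|y-y'\|.$$
Extend $\phi$ to a $3K$-Lipschitz function on the whole space, and truncate it below at $-D-K/4$.

With $\mu=1/(80K)$, apply the regularization of Lasry and Lions (1986):
$$\psi(y)=\inf_w\Big\{\phi(w)+\frac{\|y-w\|^2}{4\mu}\Big\},\qquad f(x)=\sup_y\Big\{\psi(y)-\frac{\|x-y\|^2}{2\mu}\Big\}.$$
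Both operations preserve the Lipschitz constant and the lower bound. The function $f+\|\cdot\|^2/(2\mu)$ is a supremum of affine functions, hence convex. Also,
$$f(x)-\frac{\|x\|^2}{2\mu}=\sup_y\Big\{\psi(y)-\frac{\|y\|^2}{4\mu}-\frac{\|2x-y\|^2}{4\mu}\Big\}$$
is concave, because the expression in braces is jointly concave. So $f$ is $1/\mu$-smooth.

The infimum and the supremum are attained within distances $12K\mu$ and $6K\mu$, whose sum is below $\frac14$. Hence $f=P_x-\frac\mu2\|\nabla P_x\|^2$ near each $x\in S$. ∎

Next we attach a slow descent to any high flat part of a sketch. The *plateau at height $H$* is the set of $x\in S$ for which $P_x$ is the constant $H$.

**Lemma 8.** *Let $\epsilon\le K$. Take a $K$-sketch in $\mathbb R^d$ with $F\ge-D$ and a plateau at height $H\ge8KN^4$. There is a random $f$ on $\mathbb R^{d+N}$ that is $21K$-Lipschitz and $560K$-smooth, has gap at most $D+2K$, and satisfies the following.*

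1. *For $x\in S$ off the plateau, $\nabla f(x,0)=(\nabla P_x,0)$.*
2. *Suppose a forward method arrives at $(x,0)$ with $x$ on the plateau, through a history that is independent of $f$ and whose gradients vanish on the last $N$ coordinates. Suppose it then receives exact gradients, and that its earlier gradients cannot move it off the plateau. Then, with probability at least $\frac12$, this iterate and the next $N-1$ have gradient norm $\epsilon$.*

**Proof.** Let $2^{v(i)}$ be the largest power of two dividing $i$, and put $B_i=2N^24^{v(i)}$. Draw $l_1,\dots,l_N$ independently, with $l_i$ uniform on $[B_i,2B_i]$.

In an interval $I$ of indices with $\max_Iv=m$, exactly one index has $v=m$, and at most $2^{m-j}$ have $v=j<m$. So $\sum_I4^{v(i)}\le2\cdot4^m$, which gives
$$\sum_{i\in I}l_i\le4\max_{i\in I}l_i,\qquad\sum_{i\le N}l_i\le8N^4. \tag{7}$$

Say that $w\ge0$ is in *stage $i$* if $w_j\ge l_j+1$ for $j<i$, $w_i\le l_i$, and $w_j=0$ for $j>i$. Its *depth* is $\sum_{j<i}l_j+w_i$. If $w$ is in stage $i$ and $w'$ is in stage $i'<i$, then $\|w-w'\|\ge1$. By (7), their depths differ by
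$$(l_{i'}-w'_{i'})+\sum_{i'<j<i}l_j+w_i\le6\|w-w'\|.$$

Form a new sketch. For $x$ off the plateau, keep $(x,0)$ with $P_x$. For $x$ on the plateau and $w$ in stage $i$, include $(x,w)$ with the affine function $H-\epsilon(\sum_{j<i}l_j+w_i)$. This is a $7K$-sketch with height at least $-D$, and Lemma 7 provides $f$.

In stage $i$ the gradient is $-\epsilon$ times the unit vector of $w_i$. So no $w_j$ ever decreases, and each step advances at most one stage. Within $N-1$ steps, the method can leave the sketch only by landing at $w_i\in(l_i,l_i+1)$ from stage $i$.

Fix the history, the method's randomness and $l_1,\dots,l_{i-1}$. The values that $w_i$ would take if stage $i$ never ended are at most $N$ numbers independent of $l_i$. One of them lies in $(l_i,l_i+1)$ with probability at most $N/B_i\le1/(2N)$. A union bound over $i$ finishes the proof. ∎

The main step shows that a method is either slow on a ramp or liable to climb to a plateau.

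**Lemma 9.** *Let $N\ge T\ge2$ and $\kappa\ge26N^4L^2/\epsilon^2$. Assume one of the following settings.*

- **(a)** *The method is forward, gradients are exact, $\epsilon\le L/168$, and $\theta=16T\epsilon/L$.*
- **(b)** *The method is a stepsize rule, $\epsilon\le\sigma/4$, $\theta=16T\epsilon^4/\sigma^4$, and $L\ge100\sigma(1+\sqrt\theta)$.*

*Then some instance satisfying H1–H4, with $M\in[\bar M/\kappa,\bar M]$, has one of these properties.*

- **(I)** *$M\Delta=\frac32\epsilon^2$, and $\min_{t\le T}\|\nabla_t\|\ge\epsilon$ with probability at least $\frac12$.*
- **(II)** *$M\Delta\le13L^2T^2$, and $\min_{t\le N}\|\nabla_t\|\ge\epsilon$ with probability at least $\frac1{32}e^{-11\theta}$.*

**Proof.** In setting (b), scale so that $\sigma=2$. In both settings, put
$$K=\frac L{21},\qquad R=\frac{20KN^4}{\epsilon^2},\qquad D=9KT^2,$$
and scale lengths so that $\bar M=560K$. Since $1\le560KR\le\kappa$, the ramp $r_R$ with $M=1/R$ is admissible, and it has $M\Delta=\frac32\epsilon^2$. We always pose it in the same dimension as the function $f$ built below.

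Assume (I) fails. Then, on the ramp with any admissible oracle, the method passes $p=\epsilon R$ by round $T$ with probability above $\frac12$.

We construct a random $K$-sketch with $F\ge-D$ and a plateau at height $H\ge8KN^4$, whose slopes off the plateau have norm at least $\epsilon$. Lemma 8 turns it into an $L$-Lipschitz $f$ with $M\Delta\le560K(D+2K)\le13L^2T^2$. It suffices to show that, with probability at least $\frac1{16}e^{-11\theta}$, the method reaches the plateau without leaving the sketch. Then (II) follows from Lemma 8 by fixing the random choices.

*Setting (a).* Let $m=\lfloor K/(2\epsilon)\rfloor\ge4$. Choose $T$ of the residues modulo $mT$ uniformly at random. For integers $j\ge0$, call $(j,j+1)$ a wall if the residue of $j$ is chosen and $j+1\le\epsilon R$. Let $p^*\ge\epsilon R-mT$ be the right end of the last wall, and let $S$ be $[0,\infty)$ without the walls.

For $p\in S$ with $p\le p^*$, set
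$$F(p)=-\epsilon p+2\epsilon m\cdot\#\{\text{walls to the left of }p\}\ \ge\ \epsilon p-KT.$$
Points below $p^*$ get the affine function with this height and slope $-\epsilon$. Points of $[p^*,\infty)$ get the constant $H=F(p^*)\ge20KN^4-\frac32KT\ge8KN^4$. The number of walls between two points of $S$ is at most their distance, so this is a $K$-sketch.

The run on the ramp is independent of the walls. Its first $T$ iterates avoid them with probability at least
$$\Big(1-\frac1{m-1}\Big)^T\ge e^{-2T/(m-1)}\ge e^{-11\theta},$$
where we used $m-1\ge L/(84\epsilon)$. If they avoid the walls and pass $\epsilon R$, the run on $f$ is identical until it reaches the plateau. Earlier gradients can only increase $p$, so Lemma 8 applies.

*Setting (b).* Now $\epsilon\le\frac12$, $\theta=\epsilon^4T$ and $K\ge9(1+\sqrt\theta)$. Put $b=2\epsilon^2$. We make $f$ rise with slope $b$ along the noise of every long step. This outweighs the descent along $p$, yet it only slightly biases the noise.

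**Step 1: the set.** Draw $U_1,\dots,U_T$ independently and uniformly from $\{1,\dots,8T\}$. The coordinates are $p$, $z$, and one $y_\nu$ for each label $\nu=(i,v,q,k,\xi)$. Here $1\le i\le T$, $v\in\{-1,0,1\}$, $\xi=\pm1$, and $q,k\in\frac1T\mathbb Z\cap[-3R,3R]$.

We generate points by *moves*. Each point carries a state $(v,q)$, and we write $h=vz+q$. The origin has state $(0,0)$. A point is *live* if it was generated by fewer than $T$ moves and has $p\le\epsilon R$.

The $i$-th move starts from a live point. It picks signs $\xi,\zeta$ and a length $\eta>0$ outside $(U_i,U_i+1)$, and adds
$$\eta\,(\epsilon e_p+\xi e_z+\zeta e_\nu),\qquad \nu=(i,v,q,k,\xi),\quad k=\lfloor Tz\rfloor/T.$$
If $\eta\le U_i$, the state is kept. Otherwise the move is *long*, and the state becomes
$$\big(\xi,\ q+(v-\xi)(k+\xi U_i)\big).$$
Let $S_0$ be the set of all generated points.

By direct substitution, a move changes $h$ by
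$$\phi_\nu(\eta)=\eta-(1-v\xi)\min(\eta,U_i),$$
up to an error of at most $2/T$. Each $\phi_\nu$ is $1$-Lipschitz, vanishes at $0$, and is at least $\eta-16T$. Different moves use different labels, and their lengths sum to $p/\epsilon$. Therefore
$$\Big|h-\sum_\nu\phi_\nu(|y_\nu|)\Big|\le2,\qquad h\ge p/\epsilon-17T^2. \tag{8}$$
In particular, $|z|\le R$ and $|q|\le2R+2$ at live points, so the required labels exist.

**Step 2: the sketch.** A point of $S_0$ determines its moves, since each is recorded in its own coordinate. Its state is determined by the label of its last long move, and is $(0,0)$ if there is none. Give it the affine function $-\epsilon p+b(vz+q)$. By (8), its height satisfies
$$F_0=-\epsilon p+bh\ge\epsilon p-D.$$

Condition (S1) is clear. Two points at distance below $1$ have the same long labels, because no $|y_\nu|$ lies in its forbidden interval. This gives (S2), and also (S3) for such pairs. For two points at distance $\varrho\ge1$, at most $2T$ of the $y_\nu$ differ. By (8), their heights differ by at most
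$$\epsilon\varrho+b(\sqrt{2T}\varrho+4)\le(\epsilon+9\sqrt\theta)\varrho\le K\varrho.$$

Now draw $H$ uniformly from $[8KN^4,16KN^4]$. Delete the points with $H<F_0<H+K$, and give those with $F_0\ge H+K$ the constant function $H$. By (S3), they are at distance at least $1$ from the points with $F_0\le H$. We thus have a $K$-sketch with height $\min(F_0,H)$.

**Step 3: the oracles.** For the ramp, at $(x,0)$ with $x$ live, return $-(\epsilon e_p+\xi e_z+\zeta e_\nu)$ with independent fair signs $\xi,\zeta$. For $f$, at $(x,0)$ with $x$ live and $F_0(x)\le H$, return the same vector but with $\mathbb E\xi=-bv$. Everywhere else, both oracles are exact. Both are unbiased, have noise of norm at most $2$, and satisfy H3.

**Step 4: reaching the plateau.** Consider the run on the ramp. As long as its nonzero steps are moves, the length of the $i$-th one is chosen independently of $U_i$. So a forbidden length is used from a live point with probability at most $T\cdot\frac1{8T}=\frac18$.

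The run is independent of $H$. So one of its first $T$ iterates is a deleted point with probability at most $TK/(8KN^4)\le\frac18$.

Every point of $S_0$ with $p>\epsilon R$ has $F_0\ge20KN^4-D\ge H+K$. Let $\mathcal G$ be the event that the run reaches the plateau by round $T$ without leaving the sketch. We have shown that $\mathbb P_{\rm ramp}(\mathcal G)\ge\frac14$.

Stop both runs at round $T$, or when they leave the live points with $F_0\le H$. The stopped runs differ only in the laws of at most $2T$ signs $\xi$. Each sign multiplies the second moment of the likelihood ratio by at most $1/(1-b^2)$. By Cauchy–Schwarz and $b\le\frac12$,
$$\tfrac1{16}\le\mathbb P_{\rm ramp}(\mathcal G)^2\le\mathbb P_f(\mathcal G)\,(1-b^2)^{-2T}\le\mathbb P_f(\mathcal G)\,e^{11\theta}.$$
A stepsize rule never moves along earlier gradients, so Lemma 8 applies. ∎

**Proof of Theorem 6.** Take $N=\lceil Q^{31}\rceil$. The choices below give $L^2/\epsilon^2=O(Q^6)$, so the condition on $\kappa$ in Lemma 9 holds for large $Q$. They also give $\theta\ge1$ and $e^{-11\theta}\ge1/Q$.

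*Part 1.* Let $\theta=\frac1{11}\ln Q$, $T=\lceil6C+11\theta\rceil=O(Q)$ and $\epsilon=\theta L/(16T)$. Setting (a) applies.

In case (II), the left side of (6) at horizon $N$ is $\Omega(Q^{28})L^2$, while the right side is $O(Q^3)L^2$. This is impossible. So (I) holds, and (6) at horizon $T$ gives
$$\tfrac12T\epsilon^2\le\tfrac32C\epsilon^2+a_1L^2.$$
Hence $a_1\ge T\epsilon^2/(4L^2)=\theta^2/(1024\,T)$, which is the claim.

*Part 2.* Scale so that $\sigma=1$. Let
$$\theta=\min\Big\{\frac{\ln Q}{11},\Big(\frac L{200}\Big)^2\Big\},\qquad T=\lceil Q^8\rceil,\qquad\epsilon^2=\tfrac14\sqrt{\theta/T}.$$
Setting (b) applies. Suppose $a_2<\theta/256$.

In case (II), $CM\Delta=O(Q^{19})$. At horizon $N$, the left side of (6) is $\Omega(Q^{26})$ and the right side is $O(Q^{25})$, which is impossible.

In case (I), (6) at horizon $T$ gives
$$\tfrac18\sqrt{\theta T}\le\tfrac32Q\epsilon^2+Q^3+\sqrt Q\,(\theta T)^{1/4}+\tfrac1{16}\sqrt{\theta T}.$$
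Since $\sqrt{\theta T}\ge Q^4$, this is also impossible for large $Q$. Hence $a_2\ge\theta/256$.

Both parts used only the smallest gradient norm along the run, which proves the last assertion. ∎

## 7 Conclusions and Future Work

We have determined the cost of learning stepsizes without the smoothness constant when steps cannot be undone. With exact gradients the cost is polynomial in the uncertainty, with exponent $1$, $2/5$ or $1/3$ according to what the method may use. Warm-up schedules attain the last two. With a known gradient bound, a randomized surrogate loss recovers a guarantee of the form (2) without $M$, and both of its regret terms are then unavoidable.

Several questions remain. The lower bounds do not cover updates that can reverse earlier steps, such as weight decay, dual averaging or full-matrix preconditioning. Theorem 6 compares two horizons, so it does not apply to rules tuned to a single horizon. Its second part is limited to scalar stepsizes, and it leaves a factor $\sqrt{\ln\kappa}$ in the rate undetermined when $L=O(\sigma)$. Finally, we have not optimized the exponent $1/140$, and it would be interesting to find the full stochastic analogue of the trade-off in Theorem 1.
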